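# LEAVEONEOUT: A Short Proof of Supermodularity for Edge Deletion in the Linear Threshold Model

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to slow a harmful cascade is to remove some of the links that carry it. Khalil, Dilkina and Song showed that the expected size of a cascade is a monotone decreasing, supermodular function of the set of removed edges. Their setting is the linear threshold model, with independent uniform thresholds and incoming weights summing to at most one. We give a short proof of their theorem directly from the definition of the model. Leaving out one node shows, by induction, that influence is a polynomial in the edge weights with nonnegative coefficients. Deleting an edge erases the monomials that contain it, and the theorem follows. The proof uses no live-edge graphs, no paths and no earlier result on diffusion.

## 1 Introduction

Rumors, infections and malicious software travel along the links of a network, and an operator who wants to contain them can usually cut only a few links. The value of a cut depends on which other cuts have been made. If earlier cuts can only lower this value, then choosing links greedily has a provable guarantee. This diminishing returns property is the *supermodularity* of the remaining spread.

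Khalil, Dilkina and Song established the property for the *linear threshold* model [4, Theorems 4 and 7]; see also [5]. Their proof begins by replacing the threshold process with reachability in a random *live-edge graph*, using a theorem of Kempe, Kleinberg and Tardos [3]. So do the later proofs known to us. It is natural to ask whether the property can be read off the thresholds themselves.

We show that it can. A node influences nobody before it is active, so its fate is decided by its own threshold and by the cascade in the network without it. A one-paragraph induction then shows that influence is a polynomial in the edge weights with nonnegative coefficients. The gain from deleting an edge is the sum of the surviving monomials that contain it, and other deletions can only shrink this sum.

This proves the theorem of [4] at full strength. The graph is any finite directed graph, cycles included, and the cascade may start from any seed set. The Appendix derives the corresponding results of [4] for adding edges, deleting nodes and adding nodes, provided the incoming weights sum to at most one when all candidates are present.

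**Related Work:** The shortest earlier proof that we know is due to Sun, Rui and Chen [8, Lemma 1]. They fix one live-edge graph and use the fact that it has at most one path from the seeds to a given node. Xie et al. [10] use the same feature of live-edge graphs. Nguyen et al. [7] express the reduction in influence through the probability of hitting a random self-avoiding walk. These works already allow general seed sets.

The closest work in technique is that of Venkatramanan and Kumar [9]. Their Lemma 3.1 is a node-removal recursion for the probability of activation at a given time, and summing it over time gives our Eq. 3. They expand it into a sum over simple paths, which they use to prove submodularity in the *seed set*. The path formula also underlies the algorithm of Goyal, Lu and Lakshmanan [2]. For acyclic graphs, where no node has to be removed, the recursion appears in Chen, Yuan and Zhang [1]. Removing a node to gain independence is also the familiar cavity idea of statistical physics.

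Our Proposition 1 is implied by the path formula, so we do not claim it as a new fact. Our last step is the standard argument for weighted coverage functions. The contribution is the shorter route: we obtain the recursion from the final state of the cascade alone, and we observe that the signs of its coefficients are all that the theorem needs.

## 2 Cascade Model

Let $G=(V,E)$ be a finite directed graph with edge weights $w=(w_e)_{e\in E}$, and put $w_{uv}=0$ when $(u,v)\notin E$. We call $w$ *admissible* if all weights are nonnegative and $\sum_{u}w_{uv}\le 1$ for every node $v$.

In the *Linear Threshold* (LT) model, the nodes have independent thresholds $\theta_v$, each uniform on $[0,1]$. The active set at time $0$ is a seed set $A_0=A\subseteq V$. Active nodes stay active, and a node $v\notin A_t$ joins $A_{t+1}$ exactly when

$$\theta_v\le\sum_{u\in A_t}w_{uv}. \tag{1}$$

The sets $A_t$ increase, so they eventually stabilize. The *influence* $\sigma_A(w)$ is the expected size of the final active set.

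## 3 Deleting edges

By Eq. 1, deleting an edge has the same effect as giving it weight zero. For $S\subseteq E$, let $w^S$ be $w$ with the weights on $S$ set to zero. As in [4], the other weights are unchanged. If $w$ is admissible then so is $w^S$, and we define

$$f_A(S)=\sigma_A(w^S).$$

The function $f_a$ of [4] is the case $A=\{a\}$. A set function $f$ is *supermodular* if

$$f(S)-f(S\cup e)\ \ge\ f(T)-f(T\cup e)\qquad\text{whenever } S\subseteq T \text{ and } e\notin T.$$

The following proposition is the only probabilistic step.

**Proposition 1** *For every graph $G$, seed set $A$ and node $v$, there is a polynomial $p_v^G$ in the edge weights, with nonnegative coefficients, whose value at every admissible $w$ is the probability that $v$ is eventually active in the LT model.*

**Proof** We use induction on the number of nodes. If $v\in A$, take $p_v^G=1$. Otherwise, remove $v$ and its incident edges, and run the cascade on the resulting graph $G-v$ with the same seeds, weights and thresholds. Let $R$ be its final active set. Then

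$$v\text{ is eventually active in }G\iff\theta_v\le\sum_{u\in R}w_{uv}. \tag{2}$$

Indeed, the two cascades coincide for as long as $v$ is inactive. So if $v$ is activated, the nodes that activate it all lie in $R$, and the inequality holds. If $v$ is never activated, the cascade on $G$ ends at $R$ with $v$ failing the test in Eq. 1, and the inequality fails.

The sum in Eq. 2 lies in $[0,1]$. It depends only on the thresholds of the other nodes, so it is independent of the uniform variable $\theta_v$. The probability of the event in Eq. 2 is therefore

$$\mathbb{E}\Big[\sum_{u\in R}w_{uv}\Big]=\sum_{u\ne v}w_{uv}\Pr[u\in R]=\sum_{u\ne v}w_{uv}\,p_u^{G-v}(w), \tag{3}$$

where the last step is the induction hypothesis for $G-v$, on which the weights are still admissible. (If $v$ is the only node, the sums are empty.) The right side is a polynomial with nonnegative coefficients, and we take it as $p_v^G$. ■

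Both parts of the main theorem now follow.

**Theorem 2** *In the LT model with admissible weights, $f_A$ is monotone decreasing for every seed set $A$.*

**Proof** By Proposition 1, $\sigma_A=\sum_v p_v^G$ is a finite sum of monomials $M$ with nonnegative coefficients. Replacing $w$ by $w^S$ erases the monomials that contain the weight of an edge of $S$, and leaves the others unchanged. Hence, for $e\notin S$,

$$f_A(S)-f_A(S\cup e)=\sum_{\substack{M\text{ contains }e\\ \text{and no edge of }S}}M(w). \tag{4}$$

Every term on the right is nonnegative. ■

**Theorem 3** *In the LT model with admissible weights, $f_A$ is supermodular for every seed set $A$.*

**Proof** Enlarging $S$ can only remove terms from the sum in Eq. 4, and these terms are nonnegative. ■

### Greedy approximation algorithm

We recall the algorithmic use of these theorems in [4]. The *susceptibility* of the network after deleting $S$ is $\sum_{a\in V}f_{\{a\}}(S)$. By Theorems 2 and 3, its reduction

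$$F(S)=\sum_{a\in V}\big(f_{\{a\}}(\emptyset)-f_{\{a\}}(S)\big)$$

is nondecreasing and submodular, with $F(\emptyset)=0$. For any such function, Nemhauser, Wolsey and Fisher [6] show that $k$ greedy steps, each adding an element of largest marginal gain, achieve at least $(1-1/\mathrm{e})\max_{|S|=k}F(S)$. This guarantee assumes exact marginal gains. It applies to the reduction in susceptibility, rather than to the susceptibility that remains.

Theorem 3 fails for the *Independent Cascade* model [4, Theorem 8], in which each edge transmits independently with probability equal to its weight. The polynomial shows why. Take edges $(a,b),(b,c),(a,c)$ with positive weights $x,y,z$. The influence of $a$ in that model is $1+x+z+xy-xyz$, which has a negative coefficient. Deleting $(a,c)$ gains $z-xyz$ at first, but gains the larger amount $z$ once $(b,c)$ is gone.

## 4 Comparison with Earlier Proofs

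We compare the arguments by what each must establish, starting from the definition of the model.

**The original proof** The argument of [4] starts from the live-edge equivalence [3, Claim 2.6]. It splits the live-edge graphs into three classes and matches two of them by a bijection. It then builds a second partition to handle a second deleted edge, proves an identity between the probabilities of the parts, and compares reachable sets. None of these steps is used here.

**The unique-path proofs** The short argument of [8] rests on three facts:

1. The threshold process has the same law as reachability in a random live-edge graph.
2. Deleting edges from a sampled live-edge graph gives a correct sample for the smaller network.
3. In each sample, a node is reached from the seeds along at most one path.

The first fact carries the probabilistic work, and is cited. Its proof in [3] is an induction over time that computes, in each of two random models, the conditional probability of activation given the history so far. The arguments of [7, 10] also start from this fact. Proposition 1 replaces all three facts, and it needs no second random model and no conditioning on histories.

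**The path formula** One could also deduce the theorem from the formula of [2, 9]. That formula is obtained either from live-edge graphs, or by computing the probability of activation at each time, expanding the recursion into paths and summing over time. Eq. 2 removes the need to track activation times. Eq. 4 removes the need to solve the recursion, since it does not matter which monomials occur, or even that they are multilinear.

## 5 Conclusion

In the linear threshold model with uniform thresholds and admissible weights, monotonicity and supermodularity under edge deletion have a common cause: influence is a polynomial in the weights with nonnegative coefficients. Leaving out one node proves this directly from the activation rule, and so gives a self-contained proof of the theorem of Khalil, Dilkina and Song.

## References

[1] Wei Chen, Yifei Yuan, and Li Zhang. Scalable influence maximization in social networks under the linear threshold model. In *ICDM*, pages 88–97, 2010.

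[2] Amit Goyal, Wei Lu, and Laks V. S. Lakshmanan. SIMPATH: An efficient algorithm for influence maximization under the linear threshold model. In *ICDM*, pages 211–220, 2011.

[3] David Kempe, Jon Kleinberg, and Éva Tardos. Maximizing the spread of influence through a social network. In *KDD*, pages 137–146, 2003.

[4] Elias Khalil, Bistra Dilkina, and Le Song. CuttingEdge: Influence minimization in networks. Workshop paper, 2013.

[5] Elias Khalil, Bistra Dilkina, and Le Song. Scalable diffusion-aware optimization of network topology. In *KDD*, 2014.

[6] George L. Nemhauser, Laurence A. Wolsey, and Marshall L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14(1):265–294, 1978.

[7] Hung Nguyen, Alberto Cano, Tam Vu, and Thang Dinh. Blocking self-avoiding walks stops cyber-epidemics: A scalable GPU-based approach. arXiv:1702.05854, 2017.

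[8] Lichao Sun, Xiaobin Rui, and Wei Chen. Scalable adversarial attack algorithms on influence maximization. In *WSDM*, 2023. arXiv:2209.00892.

[9] Srinivasan Venkatramanan and Anurag Kumar. New insights from an analysis of social influence networks under the linear threshold model. arXiv:1002.1335, 2010.

[10] Jiadong Xie, Fan Zhang, Kai Wang, Jialu Liu, Xuemin Lin, and Wenjie Zhang. Influence minimization via blocking strategies. arXiv:2312.17488.

## Appendix

The other three operations in [4] are adding edges, deleting nodes and adding nodes. One statement covers them all.

Let $G=(V,E)$ contain every node and edge that may be present, and assume that $w$ is admissible on this whole graph. Let $Q$ be a finite set of *items*, and suppose that each edge $e$ requires a set of items $Q_e\subseteq Q$. Fix a seed set $A$. For $T\subseteq Q$, let $g(T)$ be the LT influence of $A$ when exactly the edges with $Q_e\subseteq T$ are kept. Put $h(S)=g(Q\setminus S)$.

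**Theorem 4** *Under these assumptions, $g$ is monotone increasing, $h$ is monotone decreasing, and both are supermodular.*

**Proof** For a monomial $M$ of $\sigma_A$, let $Q_M$ be the union of the sets $Q_e$ over the edges that $M$ contains. The monomial survives exactly when $Q_M\subseteq T$. Hence, for $q\notin T$,

$$g(T\cup q)-g(T)=\sum_{M:\ q\in Q_M\subseteq T\cup q}M(w).$$

This is nonnegative and nondecreasing in $T$, which proves both claims for $g$. For $q\notin S$, the difference $h(S)-h(S\cup q)$ is the same sum with $T=Q\setminus(S\cup q)$. It is therefore nonnegative and nonincreasing in $S$, which proves both claims for $h$. ■

For adding edges, let $Q$ be the set of candidate edges, put $Q_e=\{e\}\cap Q$, and use $g$. For the node operations, an absent node is one whose incident edges are removed, as in [4]. Let $Q$ be the set of candidate nodes and put $Q_{(u,v)}=\{u,v\}\cap Q$. Then $g$ describes adding nodes and $h$ describes deleting them.
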